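\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon

\title[An approximation scheme for railway maintenance scheduling]{An approximation scheme for maintenance scheduling in railway networks with few routes and bounded traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  We study the joint choice of train paths and of start times for maintenance jobs in a railway
  network. The paths may have arbitrary speeds, stops and directions. The jobs have arbitrary
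  durations and time windows, and may overlap. If the number of routes and the number of trains that
  can start during one journey are bounded, we show that the maximum total value of the trains that
  run can be approximated within a factor $1-\eps$ in polynomial time. Under the same assumptions, a
  linear program of polynomial size approximates the convex hull of the feasible train sets within
  this factor. For a corridor in which all paths run from end to end and at most $K$ of them start
  during one journey, the number of cancelled paths can be approximated within a factor $1+\eps$ in
  time $N^{O(K/\eps)}$, where $K$ and $\eps$ are fixed and $N$ is the input length. This problem is
  NP-hard for $K=2$, and under the Strong Exponential Time Hypothesis the exponent is optimal up to a
  constant factor for every $K\geq 2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
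Track maintenance and train services compete for the same infrastructure. While a section of track is
being worked on, no train can pass it. A train that is cancelled for one job, however, frees its whole
route, and other jobs can use the gap at no further cost. The capacity that a railway can offer
therefore depends on how well the jobs are aligned with each other and with the timetable.

Eskandarzadeh, Kalinowski and Waterer~\cite{EKW} formalised this task for a corridor in which
equally spaced trains run at one constant speed. They showed that minimising the number of cancelled
paths is NP-hard, and solved two special cases in polynomial time. In the first, all trains run in the
same direction. In the second, every possession consists of one path, and the ratio of travel time
to headway is bounded. They point out that real paths are neither straight nor equally spaced, and
that their algorithm for the first case depends on this regularity. They also ask about parallel paths
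with unequal spacing, about convex hulls, and about balancing the cancellations in the two directions.

We show that regularity is not needed if an arbitrarily small relative loss is accepted. In our model
the paths are arbitrary, and they run through a network. They have values, and they can exclude one
another, so that rerouting and retiming can be decided together with the maintenance. The main result
is a polynomial time approximation scheme for the total value of the trains that run. It needs two
assumptions: the number of routes (or of work sites) is bounded, and so is the number of trains that
can start during one journey. The second assumption extends the bound on the ratio of travel time to
headway in~\cite{EKW}. If either one is dropped, the problem is as hard to approximate as the maximum
independent set problem. There is no restriction on the planning horizon, or on the number, durations
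and windows of the jobs. As in~\cite{EKW}, any number of jobs may be carried out simultaneously.

Three lines of earlier work are relevant. The first concerns maintenance in transportation networks.
Boland, Kalinowski, Waterer and Zheng~\cite{BKWZ} schedule arc outages so as to maximise the total
flow, and Abed et al.~\cite{Abed} study the corresponding connectivity problem. Lid\'en and
Joborn~\cite{LJ} plan traffic and maintenance together by mixed integer programming. We are not aware
of an earlier approximation scheme for maintenance scheduling with irregular train paths.

The second line is busy time scheduling. Khandekar, Schieber, Shachnai and Tamir~\cite{KSST} solve the
case of unbounded machine capacity by observing that a longest job splits an instance into two
independent parts. The unidirectional algorithm in~\cite{EKW} rests on the same observation. With
irregular paths it fails, because a gap that suits a long job at one site may not suit a shorter job at
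another. A split can be forced by closing the whole network while a job is in progress. The difficulty
is to choose closures that cost little and still separate the jobs on all scales of duration at once.

The third line supplies the tool for this. As in the shifting method of Baker~\cite{Baker} and of
Hochbaum and Maass~\cite{HM}, we construct many alternative sets of closures such that each train is
harmed by only a few of them. We obtain these sets from a colouring lemma of Asinowski et
al.~\cite{Asinowski} for points that arrive one by one on a line. The points are the gaps in an optimal
timetable, and they arrive in the order of the longest job that uses them.

Section~\ref{sec:problem} defines the problem and proves the basic hardness results.
Section~\ref{sec:algorithm} contains the approximation scheme (Theorem~\ref{thm:main}). In
Section~\ref{sec:LP} we turn it into an approximate linear description of the convex hull in the space
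of path variables, and show that an exact description of polynomial size does not exist in general.
Section~\ref{sec:corridor} returns to corridors and to the objective of~\cite{EKW}. If at most $K$
paths start during one journey, we approximate the number of cancellations, and its balanced version,
within $1+\eps$ in polynomial time with exponent $O(K/\eps)$. For the number of cancellations and
$K\geq 2$ this exponent is optimal up to a constant factor under the Strong Exponential Time
Hypothesis (SETH). We also solve the case of unequally spaced parallel paths exactly, which answers
Problem~1 of~\cite{EKW}.

\section{Problem description}\label{sec:problem}
We are given a list of train paths, which we identify with $[m]=\{1,\dots,m\}$. Path $i$ has a value
$w_i\geq 0$ and a time interval $T_i=[a_i,b_i]$ which contains its journey, and we number the paths so
that $a_1\leq\dots\leq a_m$. Some pairs of paths are in \emph{conflict} and cannot both be used. We
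require that conflicting paths have intersecting intervals. To achieve this, the intervals can be
lengthened by the headway, or by the range over which a train may be retimed.

There are $n$ maintenance jobs. Job $j$ has a release time $r_j$, a deadline $d_j$ and a duration
$p_j\leq d_j-r_j$, and we number the jobs so that
\[p_1\geq p_2\geq\dots\geq p_n\geq 0.\]
Let $V_j\subseteq[m]$ be the set of paths that visit the site of job $j$. A path $i\in V_j$ occupies
this site during a given non-empty set $O_{ij}\subseteq T_i$, which is a finite union of closed
intervals. A start time $s\in[r_j,d_j-p_j]$ determines the \emph{possession}
\[R(j,s)=\{i\in V_j\,:\,O_{ij}\cap[s,s+p_j]\neq\emptyset\}.\]
All data are rational, and $N$ denotes the length of the input.

\begin{definition}
  A set $S\subseteq[m]$ \emph{admits} job $j$ if $S\cap R(j,s)=\emptyset$ for some start time $s$. A
  \emph{plan} is a conflict-free set that admits every job. The paths in a plan \emph{run}, and the
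  other paths are \emph{cancelled}.
\end{definition}
We seek a plan $S$ of maximum value $w(S)=\sum_{i\in S}w_i$. The running time of our algorithm depends
on two parameters.
\begin{definition}\label{def:groups}
  An instance comes with $g$ sets $P_1,\dots,P_g\subseteq[m]$, called \emph{groups}, such that every
  $V_j$ is a union of groups. The groups need not be disjoint.
\end{definition}
We can take one group for every route, or one group for every work site.
\begin{definition}\label{def:local}
  Let $W_i=\{i'\geq i\,:\,a_{i'}\leq b_i\}$. A \emph{local set} is a conflict-free subset of some
  $W_i$. We write $\Lambda$ for the largest number of conflict-free subsets of a single $W_i$, and we
  call $\max_i\lvert W_i\rvert$ the \emph{density} of the instance.
\end{definition}
If the density is at most $K$, then $\Lambda\leq 2^K$. If at most $K$ paths of each $W_i$ can run
together, then $\Lambda\leq(m+1)^K$, however many alternative paths are listed.

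\begin{example}\label{ex:corridor}
  In a \emph{corridor instance}, every path travels from one end of a line $[0,L]$ to the other, in
  either direction and with arbitrary piecewise constant speed, including stops. The sites are points
  or subintervals of $[0,L]$. There are no conflicts, and all values are $1$. Every path visits every
  site, so $g=1$. The instances of~\cite{EKW} with headway $\Delta$ and travel time $\delta$ are
  corridor instances of density at most $2(\lfloor\delta/\Delta\rfloor+1)$.
\end{example}
\begin{example}\label{ex:network}
  Consider a network with $g$ routes in which all intervals $T_i$ have length at most $\delta$, and
  two paths on the same route conflict whenever they depart less than $\Delta$ apart. The paths in
  $W_i$ depart during $[a_i,a_i+2\delta]$, so $\Lambda\leq(m+1)^{g(2\delta/\Delta+1)}$. The exponent
  does not depend on how finely the possible departure times are discretised.
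\end{example}

In the algorithms we make the following assumptions.
\begin{enumerate}
\item No possession is empty. A job with an empty possession can be deleted.
\item We have $g\leq m$. Otherwise we use the singletons as groups.
\item We have $b_1\leq\dots\leq b_m$. To achieve this, replace $b_i$ by $\max_{i'\leq i}b_{i'}$. This
  does not change the plans, and every new set $W_i$ is contained in one of the old sets. Hence
  $\Lambda$ and the density do not increase.
\end{enumerate}

The rest of this section is about hardness. We first show that neither parameter can be left
unrestricted.
\begin{proposition}\label{prop:independent}
  For every $\eta>0$, it is NP-hard to approximate the maximum value of a plan within a factor
  $m^{1-\eta}$ in each of the following cases:
  \begin{enumerate}
  \item instances with $\Lambda=2$ and no bound on $g$;
  \item corridor instances of unbounded density in which all paths have the same direction and no two
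    paths cross.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Given a graph on $[m]$, we construct an instance with unit values whose plans are the independent
  sets. The claim then follows from the NP-hardness of approximating the independence number within
  $m^{1-\eta}$~\cite{Zuckerman}.

  For (1), let $T_i=\{i\}$. For an edge $\{u,v\}$ with $u<v$, take a job with $V_j=\{u,v\}$, window
  $[u-\frac12,v+\frac12]$ and duration $v-u$. Its possessions are $\{u\}$, $\{u,v\}$ and $\{v\}$.

  For (2), number the edges $1,\dots,L-1$. If edge $y$ is $\{u,v\}$ with $u<v$, let
  $\theta_i(y)=-1,2,3,4,7$ in the respective cases $i<u$, $i=u$, $u<i<v$, $i=v$, $i>v$. Let
  $\theta_i(0)=\theta_i(L)=0$. Path $i$ passes each integer location $y$ at time
  $10y+\theta_i(y)+i/(4m)$ and is linear in between. The passing times increase strictly with both
  $y$ and $i$. The job for edge $y$ has location $y$, window $[10y,10y+6]$ and duration $5/2$. Each of
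  its possessions contains $u$ or $v$, the earliest is $\{u\}$, and the latest is $\{v\}$.
\end{proof}

The next construction has bounded density, and we will use it three times. Let $F_1,\dots,F_{L-1}$ be
non-empty subsets of $[\nu]$, where $L\geq 2$, and let $\tau$ be the minimum size of a \emph{hitting
set}, that is, of a set which meets every $F_y$. Fix integers $K\geq2$ and $k\geq 1$, and put $M=2L+2$.
For $v\in[\nu]$ and integers $0\leq y\leq L$, let $\chi_v(y)=1$ if $0<y<L$ and $v\in F_y$, and let
$\chi_v(y)=0$ otherwise. Extend $\chi_v$ linearly between consecutive integers. We specify times at
location $y$ by their \emph{offset}, which is the actual time minus $2y$.

For $0\leq h<k$ and $v\in[\nu]$, \emph{slot} $z=h\nu+v$ belongs to \emph{round} $h$ and has
\emph{label} $v$. It consists of
\begin{itemize}
\item a \emph{front platoon} of $K$ paths with offsets $3Mz+i/(4K)$, for $0\leq i<K$,
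\item a \emph{middle path} with offset $3Mz+M$, and
\item a \emph{rear platoon} of $K$ paths with offsets $3Mz+2M+i/(4K)+\chi_v(y)$, for $0\leq i<K$.
\end{itemize}
These paths have the same direction and do not cross. Each journey takes time $2L$, so only journeys
in the same platoon overlap, and the density is $K$. For every $F_y$ there is a \emph{set job} at
location $y$ with duration $2M+\frac12$ and offset window $[3M,\,3Mk\nu+2M+1]$. For every round $h$
there is a \emph{round job} at location $0$ with duration $3M/2$ and window
$[3M(h\nu+1),\,3M(h+1)\nu+2M]$.

\begin{lemma}\label{lem:construction}
  This instance has the following properties.
  \begin{enumerate}
  \item If the middle path of a slot with label $v$ is cancelled, then the job of its round and all
    set jobs with $v\in F_y$ are admitted.
  \item If a plan contains a path from every platoon, then the labels of the cancelled middle paths
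    form a hitting set.
  \item If $\tau\leq k$, then some plan cancels $k$ paths. Every plan that cancels fewer than $k+K-1$
    paths contains a path from every platoon.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (1), start these jobs at offset $3Mz+\frac14$, where $z$ is the slot. They meet only its middle
  path.

  For (2), choose one running path from every platoon, and consider the set job at location $y$. The
  chosen paths cut its window into parts. A part before the first or after the last chosen path has
  length at most $1$, and a part between two slots is shorter than $M+\frac14$. The part inside a slot
  with label $v$ is shorter than $2M+\frac14+\chi_v(y)$. So the job lies inside a slot with
  $v\in F_y$. The middle path of that slot cuts the part into two intervals shorter than $M+\frac54$,
  and is therefore cancelled.

  The first claim in (3) follows from (1) by cancelling one middle path in every round. For the
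  second, note that the processing interval of a round job contains a multiple of $M$, and a path of
  that round departs at this time. So every plan cancels a path in every round. If it cancels a whole
  platoon, it cancels at least $K+k-1$ paths.
\end{proof}

\begin{theorem}\label{thm:hardness}
  Finding an optimal plan is NP-hard for corridor instances of density $2$, even if all paths have the
  same direction and no two paths cross.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:construction} with $K=2$, there is a plan with at most $k$ cancellations if and only
  if $\tau\leq k$.
\end{proof}

\section{An approximation algorithm}\label{sec:algorithm}
We describe a dynamic program which generates a restricted family of plans. We then show that every
plan is almost contained in some member of this family.

\subsection{The dynamic program}\label{subsec:DP}
For a job $j$ and a start time $s$, define the \emph{closure}
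\[H(j,s)=\{i\in[m]\,:\,T_i\cap[s,s+p_j]\neq\emptyset\}.\]
It contains $R(j,s)$, so it is not empty. Since $a_i$ and $b_i$ are non-decreasing, it is an interval of
$[m]$. The paths to its left satisfy $b_i<s$, and the paths to its right satisfy $a_i>s+p_j$. The sets
$R(j,s)$ and $H(j,s)$ change only when $s$ or $s+p_j$ passes an endpoint of an interval in the input.
Thus we need to consider only polynomially many start times for each job.

The following lemma adapts the splitting argument of~\cite{KSST,EKW} to closures.
\begin{lemma}\label{lem:split}
  Let $S^-$ and $S^+$ be sets of paths to the left and to the right of $H(j,s)$, respectively. If each
  of them is conflict-free and admits the jobs $j+1,\dots,n$, then $S^-\cup S^+$ is conflict-free and
  admits the jobs $j,\dots,n$.
\end{lemma}
\begin{proof}
  A path in $S^-$ and a path in $S^+$ have disjoint intervals, so they do not conflict. Job $j$ can
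  start at time $s$. Let $j'>j$, so that $p_{j'}\leq p_j$. If $[r_{j'},d_{j'}-p_{j'}]$ meets
  $[s,s+p_j-p_{j'}]$, then $j'$ can be processed within $[s,s+p_j]$, where it meets no path of
  $S^-\cup S^+$. Otherwise there are two cases. If $d_{j'}-p_{j'}<s$, then $j'$ always ends before
  $s+p_j$. All its possessions avoid $S^+$, and one of them avoids $S^-$. If
  $r_{j'}>s+p_j-p_{j'}$, then $j'$ always starts after $s$. All its possessions avoid $S^-$, and one
  of them avoids $S^+$.
\end{proof}

Between two closures the algorithm has to remember which paths it has given up. We restrict the sets
that it can remember. Fix an integer $q\geq 1$.
\begin{definition}\label{def:piece}
  A \emph{piece} is a set $(P_\gamma\cap I)\setminus D$, where $P_\gamma$ is a group, $I$ is an
  interval of $[m]$, and $D$ is a local set. A set is \emph{simple} if it is a union of at most $3q+2g$
  pieces.
\end{definition}
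The intersection of a simple set with an interval is simple.

A \emph{job state} is a triple $(j,A,Y)$, where $j\in[n]$, $A$ is a non-empty interval of $[m]$, and
$Y\subseteq A$ is simple. It stands for the task of choosing paths from $A\setminus Y$ which admit the
jobs $j,\dots,n$. For every start time $s$ of job $j$ it has the following \emph{transitions}.
\begin{description}
\item[Close] Let $A^-$ and $A^+$ be the parts of $A$ to the left and to the right of $H(j,s)$. The
  children are $(j+1,A^-,Y\cap A^-)$ and $(j+1,A^+,Y\cap A^+)$. A child with an empty interval is
  omitted.
\item[Reserve] Choose a simple set $Y'$ with $Y\cup(R(j,s)\cap A)\subseteq Y'\subseteq A$. The only
  child is $(j+1,A,Y')$.
\end{description}
After the last job, the paths are chosen from left to right. A \emph{selection state} is a tuple
$(n+1,A,Y,D)$, where $A=[u,v]$ and $Y$ are as above, and $D\subseteq[u-1]$ is a local set. We identify
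$(n+1,A,Y)$ with $(n+1,A,Y,\emptyset)$. There are at most two transitions.
\begin{description}
\item[Skip] Put $D^+=D$.
\item[Run] If $u\notin Y$ and $u$ conflicts with no path in $D$, \emph{select} $u$ and put
  $D^+=D\cup\{u\}$.
\end{description}
If $u=v$, there is no child. Otherwise the child is $(n+1,[u+1,v],Y\setminus\{u\},D')$, where
$D'=\{i\in D^+\,:\,b_i\geq a_{u+1}\}$. The set $D'$ is local, because it is conflict-free, and it is
contained in $W_{\min D'}$ unless it is empty.

A \emph{derivation} from a state consists of a transition of that state and, recursively, a derivation
from each child. Its \emph{output} is the set of selected paths. No path is selected twice, since the
children of a transition have disjoint intervals. Let $\mathcal F_q$ be the family of outputs of the
\emph{root} $(1,[m],\emptyset)$.

\begin{lemma}\label{lem:sound}
  Every member of $\mathcal F_q$ is a plan, and $\mathcal F_q$ is closed under taking subsets.
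\end{lemma}
\begin{proof}
  A path in $D^+\setminus D'$ cannot conflict with any path after $u$. Hence the outputs of
  $(n+1,A,Y)$ are exactly the conflict-free subsets of $A\setminus Y$. This gives the second claim.

  For the first, we show by downward induction on $j$ that every output of $(j,A,Y)$ is a
  conflict-free subset of $A\setminus Y$ which admits the jobs $j,\dots,n$. After a Reserve
  transition the output lies in $A\setminus Y'$, so it avoids $R(j,s)$. After a Close transition the
  claim follows from Lemma~\ref{lem:split}, where an omitted child contributes the empty set.
\end{proof}

\begin{lemma}\label{lem:size}
  In time $N^{O(1)}(m\Lambda)^{O(q+g)}$ we can list all states and transitions and find a member of
  $\mathcal F_q$ of maximum value.
\end{lemma}
\begin{proof}
  There are at most $m\Lambda$ local sets, and they can be listed by adding one path at a time. So
  there are at most $gm^3\Lambda\leq m^4\Lambda$ pieces and at most $(m^4\Lambda+1)^{3q+2g}$ simple
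  sets. A state and a transition are specified by a job, a start time, an interval, a local set and at
  most two simple sets, together with the type of the transition. Every transition increases $j$ or
  shortens $A$, so the system is acyclic. The best value of a state is the maximum, over its
  transitions, of the value of the selected path, if any, plus the best values of the children.
\end{proof}

\subsection{Choosing the closures}\label{subsec:closures}
We use the following result of Asinowski et al.~\cite{Asinowski}, and include their short proof for
completeness.
\begin{lemma}[\cite{Asinowski}]\label{lem:colouring}
  Let the elements of a finite linearly ordered set arrive one by one in an arbitrary sequence. We can
  assign at most one of $q$ colours to each element so that, at every moment, any $3q-2$ elements
  which are consecutive among those that have arrived contain all $q$ colours.
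\end{lemma}
\begin{proof}
  We maintain a partial colouring of the elements that have arrived, with two properties for every
  colour $c$. First, a block of consecutive elements without colour $c$ has size at most $3q-3$.
  Second, at least $q-1$ elements lie between any two elements of colour $c$. A new element is
  inserted uncoloured. This preserves the second property, but it may create a block of size $3q-2$
  without colour $c$. By the second property, the middle $q$ elements of this block contain each of
  the other $q-1$ colours at most once. So one of them is uncoloured, and we give it colour $c$. It
  has between $q-1$ and $2q-2$ elements of the block on each side, so both properties now hold for
  $c$. The other colours are not affected, and we repair them in turn. Colours are never changed, so
  the final colouring has the required property.
\end{proof}

The next lemma is the core of the paper. It does not involve the values of the paths.
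\begin{lemma}\label{lem:cover}
  Let $S$ be a plan, and choose start times $s_j$ with $S\cap R(j,s_j)=\emptyset$. There are
  $S_1,\dots,S_q\in\mathcal F_q$ such that
  \[S\setminus\bigcup_{j=1}^nH(j,s_j)\subseteq S_c\subseteq S\qquad\text{for all }c\in[q],\]
  and every path of $S$ is missing from $S_c$ for at most $7g$ indices $c$.
\end{lemma}
\begin{proof}
  Write $R_j=R(j,s_j)$ and $H_j=H(j,s_j)$.

  \emph{Step 1: Cutting the cancelled paths into pieces.} For every group $P_\gamma$ we partition
  $[m]$ from left to right into intervals, called \emph{$\gamma$-stretches}. Suppose the next stretch
  starts at $u$. If $S\cap P_\gamma$ has an element $i\geq u$, we call the smallest such $i$ the
  \emph{anchor} of the stretch, and let the stretch end at $\max W_i$. Otherwise the stretch ends at
  $m$. Every $\gamma$-stretch except possibly the last has an anchor, and the time intervals of these
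  anchors are pairwise disjoint.

  For a pair $e=(\gamma,I)$, where $I$ is a $\gamma$-stretch, put $X_e=(P_\gamma\cap I)\setminus S$.
  The set $S\cap P_\gamma\cap I$ is empty or a conflict-free subset of $W_i$, where $i$ is the anchor.
  Hence $X_e$ is a piece. We claim that
  \begin{equation}\label{eq:four}
    \text{if }P_\gamma\subseteq V_j,\text{ then }H_j\text{ meets at most four $\gamma$-stretches.}
  \end{equation}
  Let $i\in H_j$ be the anchor of a $\gamma$-stretch. Then $i\in V_j\setminus R_j$, so $T_i$ is not
  contained in $[s_j,s_j+p_j]$. As $T_i$ meets this interval, it contains $s_j$ or $s_j+p_j$. So $H_j$
  contains at most two such anchors. If the interval $H_j$ met five $\gamma$-stretches, it would
  contain the three inner ones together with their anchors. This proves~\eqref{eq:four}.

  \emph{Step 2: Colouring the pieces.} Say that job $j$ \emph{uses} $e=(\gamma,I)$ if
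  $P_\gamma\subseteq V_j$ and $R_j\cap X_e\neq\emptyset$. Let $E$ be the set of pairs that are used by
  some job. For $e\in E$, let $j(e)$ be the first job that uses $e$, and choose a \emph{position}
  $\pi(e)\in R_{j(e)}\cap X_e$. For $0\leq j\leq n$ put
  \[Z_j=\bigcup_{e\in E\,:\,j(e)\leq j}X_e.\]
  The sets $Z_j$ increase with $j$ and are disjoint from $S$. Moreover $R_j\subseteq Z_j$, because
  $R_j\subseteq V_j\setminus S$ and $V_j$ is a union of groups.

  Order $E$ by position, and let its elements arrive in the order of increasing $j(e)$. Ties are broken
  arbitrarily in both orders. Apply Lemma~\ref{lem:colouring}. For a colour $c$, define
  \[J_c=\{j(e)\,:\,e\text{ has colour }c\},\qquad C^c_j=\bigcup_{j'\in J_c,\ j'\leq j}H_{j'},\qquad
    S_c=S\setminus C^c_n.\]
  The inclusions in the lemma hold by definition.

  \emph{Step 3: Each path is rarely lost.} Suppose $i\in S\setminus S_c$. Then $i\in H_{j(e)}$ for
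  some $e=(\gamma,I)$ of colour $c$. The interval $H_{j(e)}$ also contains $\pi(e)\in I$, and
  $P_\gamma\subseteq V_{j(e)}$. By~\eqref{eq:four}, $I$ is the $\gamma$-stretch containing $i$ or one
  of the three nearest $\gamma$-stretches on either side. For fixed $i$ this leaves at most $7g$ pairs
  $e$, and each of them has at most one colour.

  \emph{Step 4: Few pieces lie between closures.} Fix $c$ and $j$, and let $A$ be a maximal interval
  of $[m]\setminus C^c_j$. We claim that $Z_j\cap A$ is simple. Among the pairs $e$ with $j(e)\leq j$,
  those with $\pi(e)\in A$ are consecutive. None of them has colour $c$, since that would give
  $\pi(e)\in H_{j(e)}\subseteq C^c_j$. By Lemma~\ref{lem:colouring}, there are at most $3q-3$ of them.
  If $\pi(e)\notin A$ and $X_e\cap A\neq\emptyset$, then the stretch of $e$ meets both $A$ and its
  complement, so it contains an endpoint of $A$. There are at most two such stretches for each group.
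  Hence $Z_j\cap A$ is a union of at most $3q+2g$ pieces.

  \emph{Step 5: The derivation.} Fix $c$. We process the jobs in order and maintain the following
  invariant. After job $j$, the states that remain to be expanded are of the form $(j+1,A,Y_A)$, one
  for each maximal interval $A$ of $[m]\setminus C^c_j$, and $Y_A\subseteq Z_j$. For $j=0$ the only
  state is the root. If $j\in J_c$, we apply Close with start time $s_j$ to every current state. This
  removes $H_j$ from the intervals and preserves the invariant. If $j\notin J_c$, then
  $C^c_j=C^c_{j-1}$, and we apply Reserve with start time $s_j$ and $Y'=Z_j\cap A$. This is allowed by
  Step~4 and because $Y_A\cup R_j\subseteq Z_j$. After job $n$, each set $S\cap A$ is a conflict-free
  subset of $A\setminus Y_A$, and is therefore an output of $(n+1,A,Y_A)$. The union of these sets is
  $S_c$, so $S_c\in\mathcal F_q$.
\end{proof}

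\begin{theorem}\label{thm:main}
  For every $\eps\in(0,1)$, a plan whose value is at least $1-\eps$ times the maximum can be computed
  in time $N^{O(1)}(m\Lambda)^{O(g/\eps)}$. In particular, there is a polynomial time approximation
  scheme for every class of instances in which $g$ is bounded and $\Lambda$ is bounded by a polynomial
  in $N$.
\end{theorem}
\begin{proof}
  Let $q=\lceil 7g/\eps\rceil$, and apply Lemma~\ref{lem:cover} to an optimal plan $S$. Then
  \[\frac1q\sum_{c=1}^qw(S_c)\geq\left(1-\frac{7g}{q}\right)w(S)\geq(1-\eps)w(S).\]
  So the best member of $\mathcal F_q$ has the required value. By Lemmas~\ref{lem:sound}
  and~\ref{lem:size} it is a plan and can be found in the stated time. Start times are then found by
  checking the possessions of each job.
\end{proof}
The theorem covers the networks of Example~\ref{ex:network} when $g$ and $\delta/\Delta$ are bounded.
It also covers corridor instances of density $O(\log N)$.

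\begin{remark}
  The theorem applies to the total flow objective of~\cite{BKWZ} on any fixed network without storage,
  provided that the time periods are listed explicitly and jobs on the same arc may overlap. For each
  period $[t,t+1)$ and each arc set $B$, introduce a path with interval $\{t+\frac12\}$ which visits
  the arcs in $B$. Its value is the maximum flow that uses only these arcs, and the paths of one
  period conflict. There is one group for each arc, and $\Lambda\leq 2^g+1$. If the job data are
  integers, rounding a start time to a nearest integer does not enlarge the possession.
\end{remark}

\section{Linear programming formulations}\label{sec:LP}
Let $Q\subseteq[0,1]^m$ be the convex hull of the incidence vectors of the plans. For corridor
instances, the map $x\mapsto\mathbf 1-x$ takes $Q$ to the convex hull of the feasible cancellation
vectors in the path indexed model of~\cite{EKW}. Problem~2 of~\cite{EKW} asks for convex hulls in the
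larger space of span variables. We work with $Q$, which suffices for every objective that is linear in
the cancellations.

We convert the dynamic program into a linear program by the method of Martin, Rardin and
Campbell~\cite{MRC}. There is a variable $z_t$ for every transition $t$. Let $\operatorname{out}(\sigma)$
be the set of transitions of a state $\sigma$, and let $\operatorname{in}(\sigma)$ be the set of
transitions which have $\sigma$ as a child. Put $\beta_\sigma=1$ for the root and $\beta_\sigma=0$ for
all other states.
\begin{align}
  \sum_{t\in\operatorname{out}(\sigma)}z_t-\sum_{t\in\operatorname{in}(\sigma)}z_t &=\beta_\sigma &&\text{for all states }\sigma,\label{eq:flow}\\
  \sum_{t\text{ selects }i}z_t &=x_i &&\text{for all }i\in[m],\label{eq:project}\\
  z_t &\geq 0 &&\text{for all transitions }t.\label{eq:nonneg}
\end{align}
Let $Q_q$ be the projection of this polyhedron onto the variables $x$.

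\begin{lemma}\label{lem:projection}
  $Q_q$ is the convex hull of the incidence vectors of the members of $\mathcal F_q$.
\end{lemma}
\begin{proof}
  Counting the transitions in a derivation from the root gives a solution in which $x$ is the
  incidence vector of the output. Conversely, let $(x,z)$ be a solution, and put
  $z(\sigma)=\sum_{t\in\operatorname{out}(\sigma)}z_t$. Generate a random derivation from the root by
  choosing transition $t$ in state $\sigma$ with probability $z_t/z(\sigma)$. By~\eqref{eq:flow}, every
  state that can be reached has $z(\sigma)>0$. By induction along the acyclic system, the expected
  number of occurrences of $\sigma$ is $z(\sigma)$, and that of $t$ is $z_t$. By~\eqref{eq:project},
  $x$ is the expected incidence vector of the output.
\end{proof}

\begin{theorem}\label{thm:LP}
  Let $\eps\in(0,1)$ and $q=\lceil 7g/\eps\rceil$. The system~\eqref{eq:flow}--\eqref{eq:nonneg} can be
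  constructed in time $N^{O(1)}(m\Lambda)^{O(g/\eps)}$, and
  \[(1-\eps)Q\subseteq Q_q\subseteq Q.\]
\end{theorem}
\begin{proof}
  The time bound and the second inclusion follow from Lemmas~\ref{lem:sound}, \ref{lem:size}
  and~\ref{lem:projection}. Let $S$ be a plan. The average of the incidence vectors of the sets $S_c$
  in Lemma~\ref{lem:cover} lies in $Q_q$, and its coordinates on $S$ are at least $1-\eps$. Since
  $\mathcal F_q$ is closed under taking subsets, $Q_q$ contains every non-negative vector below this
  average. In particular it contains $1-\eps$ times the incidence vector of $S$.
\end{proof}

The loss of a factor $1-\eps$ cannot be avoided, independently of any complexity assumption.
\begin{proposition}\label{prop:xc}
  There are corridor instances of density $2$, with $m$ paths and $O(m^2)$ jobs, for which every
  linear program that projects onto $Q$ has $2^{\Omega(\sqrt m)}$ inequalities.
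\end{proposition}
\begin{proof}
  Fiorini et al.~\cite{Fiorini} construct graphs on $\nu$ vertices for which every linear program that
  projects onto the stable set polytope has $2^{\Omega(\sqrt\nu)}$ inequalities. Apply the construction
  of Lemma~\ref{lem:construction} to the edges of such a graph, with $K=2$ and $k=1$. Then $m=5\nu$. By
  parts (1) and (2) of that lemma, the face of $Q$ on which all platoon paths run is a copy of the
  stable set polytope. Passing to a face adds only equations.
\end{proof}

\section{The corridor case}\label{sec:corridor}
When few paths are cancelled, losing an $\eps$-fraction of the running paths can multiply the number
of cancellations. In this section we control the error relative to the cancellations themselves.

\subsection{Minimising the cancellations}\label{subsec:min}
The first step applies to all instances.
\begin{lemma}\label{lem:min}
  Let $\lambda\geq1$ satisfy $w(H(j,s))\leq\lambda\,w(R(j,s))$ for all jobs $j$ and start times $s$, and
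  let $q\geq 14g\lambda/\eps$. Then every plan $S$ has a subset $S'\in\mathcal F_q$ with
  $w(S\setminus S')\leq\eps\,w([m]\setminus S)$.
\end{lemma}
\begin{proof}
  We use the notation of Lemma~\ref{lem:cover} and its proof. Let $U=\bigcup_jH_j$, and let $J$ be a
  minimal set of jobs with $U=\bigcup_{j\in J}H_j$. Among any three intervals with a common point, one
  is contained in the union of the other two. So every path lies in $H_j$, and hence in $R_j$, for at
  most two jobs $j\in J$. Therefore
  \[w(U)\leq\sum_{j\in J}w(H_j)\leq\lambda\sum_{j\in J}w(R_j)\leq2\lambda\,w([m]\setminus S).\]
  The sets $S\setminus S_c$ are contained in $U$, and every path lies in at most $7g$ of them. One of
  them has value at most $(7g/q)\,w(U)\leq\eps\,w([m]\setminus S)$.
\end{proof}

\begin{theorem}\label{thm:min}
  Let $\eps\in(0,1]$. For corridor instances of density at most $K$, each of the following objectives
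  can be minimised within a factor $1+\eps$ in time $N^{O(1)}(2^Km)^{O(K/\eps)}$:
  \begin{enumerate}
  \item the number of cancelled paths;
  \item the larger of the numbers of cancelled paths in the two directions.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Every path visits every site, so the interval of a path in $H(j,s)\setminus R(j,s)$ contains $s$ or
  $s+p_j$. The paths whose intervals contain a given time all belong to $W_i$, where $i$ is the first
  of them. Hence $\lvert H(j,s)\setminus R(j,s)\rvert\leq 2K$. Possessions are non-empty, so
  Lemma~\ref{lem:min} applies with $g=1$ and $\lambda=2K+1$. Together with Lemmas~\ref{lem:sound}
  and~\ref{lem:size} and the bound $\Lambda\leq2^K$, this proves (1).

  For (2), let $S$ be an optimal plan with objective value $\mu$. It cancels at most $2\mu$ paths.
  Lemma~\ref{lem:min} with $\eps/2$ in place of $\eps$ gives a member of $\mathcal F_q$ which cancels
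  at most $\mu+\eps\mu$ paths in each direction. To find one, we compute for every state all pairs
  $(m_1,m_2)$ such that some output has $m_1$ paths in one direction and $m_2$ in the other. There are
  at most $(m+1)^2$ pairs, and they are obtained by adding the pairs of the children and counting the
  selected path.
\end{proof}

\begin{remark}
  Part (1) extends to networks in which all routes are served frequently. Suppose that the values are
  $1$, the density is at most $K$, and any $K$ consecutive paths include a member of every group. The
  paths with $T_i\subseteq[s,s+p_j]$ are consecutive, and any $K$ consecutive ones include a member of
  $R(j,s)$. So $\lvert H(j,s)\rvert\leq 2K+K(\lvert R(j,s)\rvert+1)$, and Lemma~\ref{lem:min} applies
  with $\lambda=4K$.
\end{remark}

\subsection{Lower bounds on the running time}\label{subsec:lower}
SETH states that for every $\eta>0$ there is an $\ell$ such that $\ell$-SAT with $\nu$ variables cannot
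be solved in time $O(2^{(1-\eta)\nu})$. We use the following consequence of a theorem of Karthik,
Laekhanukit and Manurangsi~\cite{KLM}. Assume SETH, and fix an integer $k\geq2$ and constants
$C\geq1$ and $\eta>0$. Then no algorithm with running time $O(\nu^{k-\eta})$ finds a dominating set of
size at most $Ck$ in every graph on $\nu$ vertices that has a dominating set of size at most $k$.

\begin{theorem}\label{thm:lower}
  Assume SETH, and fix $\eps\in(0,1]$.
  \begin{enumerate}
  \item Let $K\geq2$, and suppose that $k=\lceil(K-1)/\eps\rceil-1\geq2$. No algorithm with running
    time $O(N^\alpha)$, where $\alpha<k/2$, minimises the number of cancelled paths within a factor
    $1+\eps$ for corridor instances of density $K$. This holds even if all paths have the same
    direction and no two paths cross.
  \item Suppose that $k=\lceil1/(2\eps)\rceil-1\geq2$. No algorithm with running time $O(N^\alpha)$,
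    where $\alpha<k/2$, maximises the value within a factor $1-\eps$ for instances with $g=1$ and
    $\Lambda\leq m+1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Take a graph on $[\nu]$ which has a dominating set of size at most $k$, and let $F_1,\dots,F_\nu$ be
  its closed neighbourhoods. Their hitting sets are the dominating sets. Both instances below have
  length $N=O(\nu^2\log\nu)$ and are constructed in time $\nu^{2+o(1)}$. An algorithm with running time
  $O(N^\alpha)$ can be simulated in time $\nu^{2\alpha+o(1)}$ by computing the entries of its input from
  the adjacency matrix when they are read. Since $2\alpha<k$, it suffices to obtain a dominating set of
  size at most $2k$ from its answer.

  For (1), use the instance of Lemma~\ref{lem:construction}. The algorithm returns a plan with at most
  $(1+\eps)k<k+K-1$ cancellations. By parts (2) and (3) of the lemma, the labels of the cancelled
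  middle paths form a dominating set of size at most $(1+\eps)k$.

  For (2), we modify the construction. For each $h\in[k]$ take one front path with offset $3Mh$, and
  $\nu$ pairwise conflicting rear paths with offsets $3Mh+2M+\chi_v(y)$ and labels $v\in[\nu]$. All
  values are $1$. Keep only the set jobs, and give them the offset window $[3M,\,3Mk+2M+1]$. Then $g=1$
  and $\Lambda\leq\nu+1$. A conflict-free set has at most $2k$ paths. If it has exactly $2k$, it consists
  of all front paths and one rear path for each $h$. Such a set admits the job at location $y$ if and
  only if one of its rear paths has a label in $F_y$, since all other gaps have length at most $2M$. So
  the maximum value is $2k$. As $(1-\eps)2k>2k-1$, the algorithm returns a plan with $2k$ paths, and
  its labels form a dominating set of size at most $k$.
\end{proof}
Thus, under SETH, the exponent $O(K/\eps)$ in Theorem~\ref{thm:min}(1) is optimal up to a constant
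factor for $K\geq2$, and the exponent in Theorem~\ref{thm:main} has to grow linearly with $1/\eps$.

\subsection{Parallel paths}\label{subsec:parallel}
If closures cancel no additional paths, the dynamic program is exact, and it reduces to a weighted
form of the recursion in~\cite{KSST}. This answers Problem~1 of~\cite{EKW}.
\begin{corollary}\label{cor:parallel}
  Suppose that the paths are distinct parallel straight lines through a corridor, with arbitrary
  spacing, arbitrary non-negative values and no conflicts. Then an optimal plan can be computed with
  $O(nm^3)$ arithmetic operations, and $Q$ is the projection of a linear program with $O(nm^3)$
  variables and constraints.
\end{corollary}
\begin{proof}
  Let path $i$ pass location $y$ at time $a_i+\kappa y$, where $\kappa>0$. A job on the section
  $[y_1,y_2]$ with start time $s$ meets this path if and only if
  $a_i\in[s-\kappa y_2,\,s+p_j-\kappa y_1]$. We obtain an instance with the same plans by putting
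  $T_i=O_{ij}=\{a_i\}$ and giving the job the window $[r_j-\kappa y_2,\,d_j-\kappa y_1]$ and the duration
  $p_j+\kappa(y_2-y_1)$. We renumber the jobs according to the new durations.

  Now $H(j,s)=R(j,s)$ for all $j$ and $s$. Every plan $S$ is obtained by applying Close for every job,
  with a start time whose possession avoids $S$. We can therefore delete all Reserve transitions and
  keep only the states with $Y=\emptyset$. The intervals $T_i$ are disjoint, so $D=\emptyset$ in every
  selection state that can be reached. This leaves $O(nm^2)$ states with $O(m)$ transitions each. The
  proofs of Lemmas~\ref{lem:sound}, \ref{lem:size} and~\ref{lem:projection} apply to this smaller
  system.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}
When the number of routes and the traffic during one journey are bounded, train paths and maintenance
jobs can be planned together within any fixed relative error in polynomial time, whatever the shape of
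the timetable. The reason is Lemma~\ref{lem:cover}: at a small loss, every plan can be cut by closures
into parts in which the paths reserved for longer jobs have a short description. The same lemma gives an
approximate linear formulation, and an approximation scheme for the number of cancellations in
corridors of bounded density.

The running times are too large for direct practical use, and Theorem~\ref{thm:lower} limits the room
for improvement. However, its second part uses conflicts and unbounded density, which leaves the
following question.
\begin{problem}
  For corridor instances of density $K$, can the number of running paths be maximised within a factor
  $1-\eps$ in time $f(K,\eps)N^{O(1)}$ for some function $f$?
\end{problem}

Proposition~\ref{prop:independent} shows that the running time cannot be polynomial in the number of
groups unless $\mathrm P=\mathrm{NP}$. It does not show that this number must appear in the exponent of
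$m$.
\begin{problem}
  Can the bound in Theorem~\ref{thm:main} be improved to $f(g,\eps)N^{O(1)}(m\Lambda)^{O(1/\eps)}$?
\end{problem}

Finally, Lemma~\ref{lem:split} moves arbitrarily many jobs into one closure. Our results therefore do
not cover limits on the number of crews or machines, and such limits would need a different argument.

\end{document}
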